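# A Generic Connected Quadrangle Virtual Tube Passes Every Swarm of Small Mixed-Size Agents If and Only If It Has One Waist

Claude

*Autonomous unpublished manuscript*

**Abstract.** A virtual tube is meant to guarantee that a swarm gets through from any collision-free initial state. This paper determines which tubes give that guarantee to small disc agents of arbitrary, possibly unequal, radii. Agents may back out through the starting line and re-enter, and the tube is generic in the sense that no two wall edges are parallel. Call a chord a *waist* if it is normal to the walls at both ends. If the tube has one waist, a memoryless controller without communication empties it from every collision-free state, and the agents that backed out then pass one at a time. If it has more than one waist, arbitrarily small agents can be placed without touching so that no controller ever gets one of them out. These jams come from the circle packing theorem and use widely differing radii. Finally, examples show that nearly equal agents can jam a fixed tube of two trapezoids, and that identical agents can jam arbitrarily wide, slightly corrugated tubes.

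## I. Introduction

Taking a large swarm through a cluttered environment is a basic task in multi-agent control. The virtual tube approach plans one obstacle-free corridor and lets all agents share it under a simple local law. Its appeal is a guarantee that depends neither on the number of agents nor on their initial arrangement.

Gao, Bai and Quan state such a guarantee for connected quadrangle tubes [1, Theorem 2]. It asserts that their controller brings every collision-free swarm to the finishing line, provided the tube is wide enough for one agent. Related controllers treat curved tubes [2], obstacles [3] and congestion [4]. These works design a controller for a given tube. They leave aside a prior question: in which tubes does a safe motion exist at all?

Two other lines of work bear on this question. In motion planning for unlabeled discs, solvability is proved under separation assumptions on the robots [5], [6], and it can fail without them [6]. In packing theory, Böröczky [7] and Kahle [8] use curved chains to build sparse packings in which no single disc can move. Dennis and Corwin [9] build sparse packings that also resist collective motion, and Ashwin and Bowles [10] enumerate jammed states in very narrow channels. To the author's knowledge, no earlier result characterizes the open corridors in which small discs cannot be trapped.

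This paper gives such a characterization in terms of the walls alone. The contributions are as follows.

- **A criterion for tube planning.** Suppose that no two wall edges are parallel and that agents may wait behind the starting line. Then every swarm of sufficiently small agents, of any mix of sizes, can pass from every safe state if and only if the tube has exactly one waist (Theorem 3).
- **A distributed controller.** It empties any tube with one waist through its two ends, from any safe state of small agents (Theorem 1). Only the later re-entry of the waiting agents is scheduled.
- **An obstruction to all controllers.** Three suitably placed concurrent wall normals support jams of arbitrarily small mixed-size agents (Theorem 2). Identical agents can also be jammed, in specially shaped tubes of any width (Theorem 4). Thus [1, Theorem 2] fails as stated, and no change of controller repairs it.

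Several ingredients are borrowed. The sweep in Section III resembles the two-guard walk [11] and the ordering used to separate convex bodies by translation [12]. The speed rule is a barrier condition as in [13]. Positive stress is a standard certificate of jamming [14], and concurrent normals are familiar from the immobilization of rigid shapes [15]. The Appendix uses circle packing theory [16]–[19].

## II. Problem Formulation

### A. Agent Model

There are $M$ agents in the plane, with
$$\dot p_i=v_{\mathrm c,i},\qquad |v_{\mathrm c,i}|\le v_{\mathrm m,i},\qquad v_{\mathrm m,i}>0 .$$
The safety area of agent $i$ is the closed disc of radius $r_i>0$ about $p_i$. In [1] all radii are equal. Here they may differ.

### B. Connected Quadrangle Virtual Tube Model

The tube $\mathcal Q$ is a simple polygon formed by a sequence of convex quadrangles, each sharing a base with the next. Its first and last bases are the *starting line* and the *finishing line*, together called the *end lines*. The rest of its boundary consists of two disjoint polygonal chains, the *walls*, with union $\mathcal W$. Consecutive collinear wall edges count as one edge.

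- **Normal.** A nonzero vector $n$ is *normal* at $q\in\mathcal W$ if $n\cdot t\le0$ for every direction $t$ in which a wall edge leaves $q$. In the interior of an edge, this means perpendicular to the edge.
- **Waist.** A *chord* is a segment in $\mathcal Q$ that meets $\mathcal W$ exactly at its two ends. The end lines are chords. A *waist* is a chord $ab$ such that $b-a$ is normal at $a$ and $a-b$ is normal at $b$.
- **Pocket.** A *pocket* is a simple polygon in $\mathcal Q$ bounded by pieces of the walls and by one or two waists, called its *doors*.
- **Tripod.** A *tripod* consists of a triangle $abc\subset\mathcal Q$ that meets $\mathcal W$ exactly at its vertices, and a point $o$ interior to it. The vectors $o-a$, $o-b$, $o-c$ must be normal at $a,b,c$, and at least one side must fail to be a waist.

A shortest path in $\mathcal Q$ from one wall to the other is a waist, so every tube has a waist joining its two walls. If no two wall edges are parallel, each waist joins a vertex to another vertex or to the foot of a perpendicular on an edge. There are then finitely many waists, and they are easy to list.

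### C. Virtual Tube Passing Problem Formulation

A state is *safe* if all centres lie in $\mathcal Q$ and
$$\operatorname{dist}(p_i,\mathcal W)>r_i,\qquad g_{ij}:=|p_i-p_j|-r_i-r_j>0\quad(i\ne j).$$

**Assumption 1.** The initial state is safe.

**Assumption 2.** An agent whose centre reaches the finishing line is removed. An agent whose centre reaches the starting line may wait outside without affecting the others. It may re-enter later at any safe point of that line.

Two opposite properties of a tube are studied.

- $\mathcal Q$ is **passable** if there is $r_0>0$ with the following property. For every $M$, all radii below $r_0$, all speed limits and every safe initial state, some safe motion takes all agents to the finishing line.
- $\mathcal Q$ is **jammable** if for all $r_0,\delta_0>0$ there are a swarm with radii below $r_0$ and a nonempty open set of safe states with the following property. Along every safe motion from such a state, each centre stays in the interior of $\mathcal Q$ and within $\delta_0$ of its initial position.

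**Remark 1.** A jammable tube is not passable. Jammability does not depend on Assumption 2, since no agent reaches an end line.

## III. Distributed Control for a Tube with One Waist

### A. Sweeping the Tube

The *sweep* maintains a family of polygons, each bounded by wall pieces and by one or two chords, again called doors. It starts from $\mathcal Q$, with the end lines as doors. An end of a door is *free* if the adjoining edge of its polygon is a wall piece. Its *angle* is the interior angle of the polygon there. A door may move into its polygon in two ways.

1. **Translation.** If both ends are free and have angles at most $90^\circ$, the door moves parallel to itself, with its ends sliding along the walls.
2. **Rotation.** Otherwise, if one end is free and has an acute angle, that end slides along its wall while the other end stays fixed.

A move stops when the door first touches another vertex of its polygon. A rotation also stops when the angle at the sliding end reaches $90^\circ$. The swept triangle or trapezoid is called a *cell* and is removed. What remains splits into polygons. Each has one piece of the moved door as a door, and possibly the other door of the old polygon.

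Moves are made one at a time until none is available. The tube is *sweepable* if some such run removes all of it.

**Lemma 1.** Every run is finite, and every polygon left at its end is a pocket. In particular, a tube with exactly one waist is sweepable.

*Proof.* Sum the number of vertices minus two over all polygons. This sum drops whenever a move stops at a vertex. Any other move is a rotation ending at a right angle. Until the sum next drops, that door can move again only by translation, which stops at a vertex. Hence the run is finite.

The following invariant holds: at each end of each door, no wall leaves at an acute angle on the swept side. It holds initially because the end quadrangles are convex. At a sliding end, the angle behind the door is the supplement of an angle of at most $90^\circ$. At a fixed end, the angle behind the door grows. At a vertex touched by the interior of a door, a whole half-plane is locally free.

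Suppose that no move is available. Every free end then has an angle of at least $90^\circ$. An end that is not free is shared by two doors, and the invariant applies beyond both. So no wall makes an acute angle with a door at either of its ends, and every door is a waist.

Finally, a pocket with two doors gives two waists. The door of a pocket with one door has both ends on one wall, so it differs from the waist joining the two walls. A tube with one waist therefore has no pocket. $\square$

### B. Guiding Vector Field

Fix a run that removes all of $\mathcal Q$. Let a clock advance by the distance moved during a translation, and by $\operatorname{diam}\mathcal Q$ times the angle turned during a rotation. Let $L$ be its final reading.

For an interior point $x$ of $\mathcal Q$, let $\tau(x)$ be the reading at which a door first reaches $x$. Let $e(x)$ be the unit vector perpendicular to that door and pointing to its swept side.

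Within a cell, $\tau$ decreases at rate at least one along $e$. A trajectory of $e$ that avoids the walls leaves a cell through the initial position of its door. It then enters an earlier cell or reaches an end line. The field is locally Lipschitz, except along a chord where two doors have met. There it points away from the chord on both sides, and an agent starting on that chord follows the earlier cell.

**Lemma 2.** Let $x$ be an interior point of $\mathcal Q$, and let $xy\subset\mathcal Q$ be a segment that avoids $\mathcal W$ except possibly at $y$. Then $e(x)\cdot(y-x)\le0$ in each of the following cases:

(i) $y$ is an interior point and $\tau(y)\ge\tau(x)$;

(ii) $y\in\mathcal W$ and $x-y$ is normal at $y$.

*Proof.* The region removed during a move is convex. It is bounded by walls, the old door and the moving door. A segment of the current polygon whose interior avoids the walls can leave this region only across the moving door, and only once. So the sweep consumes $xy$ from its ends and never removes a middle portion first.

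Suppose that $e(x)\cdot(y-x)>0$. Then the points of $xy$ next to $x$ are removed before $x$ is reached. Hence the segment is consumed from the end $y$, starting before time $\tau(x)$. This is impossible in case (i).

In case (ii), consider the moment at which this consumption begins. The whole segment lies in the current polygon. It does not lie along the moving door, since $x$ has not been reached. So $y$ is a sliding end of that door, and the angle there is at most $90^\circ$. Thus $x-y$ makes an acute angle with a wall edge leaving $y$, contrary to normality. $\square$

### C. Distributed Swarm Controller

Put $u_{ij}=(p_j-p_i)/|p_j-p_i|$ and fix a gain $k_1>0$. The velocity command is
$$v_{\mathrm c,i}=\lambda_i\,e(p_i),\qquad
\frac1{\lambda_i}=\max\left\{\frac1{v_{\mathrm m,i}},\ \max_{j\ne i}\frac{e(p_i)\cdot u_{ij}}{k_1g_{ij}}\right\}.\tag{1}$$
Only neighbours with $g_{ij}<v_{\mathrm m,i}/k_1$ affect (1). An agent needs the field $e$, its own position, and the bearings and gaps of these neighbours. It needs no memory, identities or messages.

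### D. Safety and Convergence Analysis

**Theorem 1.** Let $\mathcal Q$ be sweepable, as it is when it has exactly one waist. There is $r_0>0$ such that the following holds under Assumptions 1, 2 for all radii below $r_0$. Controller (1) keeps the state safe, and every agent leaves through an end line by time $ML/\lambda_0$, where
$$\lambda_0=\min\{\min_i v_{\mathrm m,i},\,k_1c_0\},\qquad
c_0=\min\{r_0,\ \min_i(\operatorname{dist}(p_i(0),\mathcal W)-r_i)\}.$$
Moreover, $\mathcal Q$ is passable.

*Proof.* Choose $r_0$ so small that three conditions hold:

- The end lines are more than $3r_0$ apart.
- Some path in $\mathcal Q$ joins them at distance greater than $r_0$ from $\mathcal W$.
- A shortest segment from a point of $\mathcal Q$ to $\mathcal W$ lies in $\mathcal Q$ whenever its length is at most $2r_0$.

The last condition can be met because the end quadrangles are convex.

If $y$ is a wall point nearest to $p_i$, then $p_i-y$ is normal at $y$. By Lemma 2(ii), $\operatorname{dist}(p_i,\mathcal W)$ cannot decrease while it is at most $2r_0$. So every safety area stays at least $c_0$ from the walls. Also, (1) gives $\dot g_{ij}\ge-2k_1g_{ij}$, so all gaps stay positive.

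Let agent $i$ have the least value of $\tau$, and let $j$ be another agent in the tube. If $p_ip_j$ lies in $\mathcal Q$ and avoids the walls, then $e(p_i)\cdot u_{ij}\le0$ by Lemma 2(i). If it meets a wall, then $g_{ij}\ge2c_0$. Otherwise it crosses both end lines, and $g_{ij}>r_0$. Hence $\lambda_i\ge\lambda_0$.

The least value of $\tau$ therefore falls at rate at least $\lambda_0$, and some agent leaves within time $L/\lambda_0$. Repeating this $M$ times empties the tube. The waiting agents then follow the fixed path one at a time. $\square$

## IV. Jams in a Tube with Several Waists

### A. Preliminaries

*1) A certificate for jamming.* In a *packing*, discs may touch each other and the walls but may not overlap them. A *positive stress* assigns a positive repulsive force to each contact, along the contact normal, so that every disc is in equilibrium. The packing is *rigid* if the only velocities that preserve all contacts to first order are zero.

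**Lemma 3** (cf. [14]). Consider a rigid packing with a positive stress and with all centres interior to $\mathcal Q$, and let $\delta_0>0$. Reduce all radii by the same sufficiently small amount. Then the state has a safe neighbourhood from which no safe motion moves a centre by $\delta_0$ or takes it to an end line.

*Proof.* Let $p^*\in\mathbb R^{2M}$ be the state. Each contact gives a smooth function $h$ with $h(p^*)=0$. It is $g_{ij}$ for two discs, and $|p_i-q|-r_i$ for a contact at a wall point $q$. The gradients of these functions span $\mathbb R^{2M}$, and a combination of them with positive coefficients vanishes. Hence $\min_h\nabla h\cdot v\le-\gamma|v|$ for all $v$ and some $\gamma>0$.

On a small sphere $|p-p^*|=\rho$ we therefore have $\min_hh\le-\gamma\rho/2$. Reducing the radii by less than $\gamma\rho/4$ makes a neighbourhood of $p^*$ safe and leaves the whole sphere unsafe. $\square$

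*2) Rigid bodies made of small discs.* A *body* is a packing whose contact graph triangulates a simple polygon. Its triangles are joined along edges, so the only velocities preserving its contacts are rigid motions. A body *carries* given external forces on its centres if positive forces at all its internal contacts balance them.

The next lemma fits bodies into triangles. Each body has four *principal* discs, named by their centres $A,A',B,C$.

**Lemma 4.** Let $\mathcal K$ be a finite union of segments and closed discs. Let a triangle $abc$ meet $\mathcal K$ exactly at its vertices, and let $n_a,n_b,n_c$ be the unit vectors from the vertices to an interior point $o$. Near each vertex $q$, suppose that $\mathcal K$ lies in the half-plane $n_q\cdot(x-q)\le0$ and is not tangent to a side of the triangle. Then, for every large integer $m$, there are bodies of the following types that do not overlap $\mathcal K$.

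- **Type I**, provided that near $a$ the set $\mathcal K$ is a segment with $a$ in its interior. The discs $B,C$ touch $\mathcal K$ at $b,c$ with normals $n_b,n_c$. The discs $A,A'$ touch that segment. The body carries positive forces along these four contact normals.
- **Type II.** The discs $A,B,C$ touch $\mathcal K$ at $a,b,c$ with normals $n_a,n_b,n_c$. The body carries positive forces along these three normals. The disc $A'$ belongs to the side $AB$.

There are no other contacts with $\mathcal K$. The boundary discs form chains along the sides of $AA'BC$. For fixed $m$, these chains can be made as nearly straight as desired. As $m\to\infty$:

(a) $A,A'\to a$, $B\to b$ and $C\to c$;

(b) uniformly over all discs, the radius is $o(1)$ times the distance from the centre to the nearest other principal centre.

Finally, the type II body can be chosen as a limit of nonoverlapping bodies with the same graph and the same contacts with $\mathcal K$, except that the normal at $b$ is turned by an angle $\delta\to0$ of prescribed sign.

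*Proof.* See the Appendix. $\square$

### B. From a Pocket to a Tripod

**Lemma 5.** If no two wall edges are parallel and $\mathcal Q$ has a pocket, then $\mathcal Q$ has a tripod.

*Proof.* There are finitely many pockets. Let $R$ be one of least area. Two facts will be used.

(F1) Let $ab$ be a waist, and let $o$ be near an interior point of $ab$, strictly on one side. Among the wall points near $a$, let $a'$ be nearest to $o$, and define $b'$ likewise. Then $a'=a$ unless a wall edge leaves $a$ perpendicular to $ab$ on the side of $o$. In that case $a'$ is the projection of $o$ on this edge. Since no two edges are parallel, at most one of $a,b$ moves. Hence $o$ lies strictly beyond the line $a'b'$, and
$$|o-a'|+|o-b'|>|a-b|.$$

(F2) Let $S$ be an open disc or circular segment. Let $U$ be a component of $S\cap\operatorname{int}R$ whose closure contains no wall point of $S$. Then $U$ is cut from $S$ by doors alone, so it is convex. Suppose that a wall point $q\in\overline U$ is interior to the bounding arc, and that the radius from $q$ starts into $U$. Then this radius is normal at $q$. Indeed, turning it by less than $90^\circ$ either keeps it in $U$ or takes it across a door, and a door is a waist.

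We now find a triangle $abc\subset R$, meeting $\mathcal W$ exactly at its vertices, of one of two kinds:

($\alpha$) normals at $a,b,c$ meet at an interior point;

($\beta$) $ab$ is a waist, and a normal at $c$ crosses its interior.

On a door $ab$ of $R$, grow a circular segment into $R$ until it becomes a half-disc, and follow the component $U$ next to the door. No wall enters it near $a$ or $b$. Suppose that $\overline U$ acquires another wall point $c$, and stop at the first such moment. The centre of the circle is on or behind $ab$, so the radius from $c$ crosses $ab$. By (F2) we have ($\beta$).

Suppose that this happens at no door. Let $d(x)$ be the length of a shortest path in $R$ from $x$ to $\mathcal W$. On a door $ab$ we have $d\le|a-b|/2$. By (F1), $d$ exceeds this value at some point near the midpoint. So $d$ attains its maximum at an interior point $o$.

The wall points realizing $d(o)$ contain $o$ in their convex hull, since otherwise $d$ could be increased. Their radii are normal by (F2). They cannot be just two opposite points, by (F1). Thus either three of them surround $o$, giving ($\alpha$), or two are opposite and a third gives ($\beta$).

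In case ($\beta$), take $o$ on the normal from $c$, just inside the triangle, and apply (F1). If neither $a$ nor $b$ moves, we have ($\alpha$). If one of them moves, it becomes an interior point of an edge. The sides leaving it are then not normal there, so $a'b'c$ and $o$ form a tripod.

In case ($\alpha$), suppose that all three sides were waists. Since $R$ has at most two doors, one side would cut off a part of $R$ containing neither a door of $R$ nor the triangle. That part would be a smaller pocket. So some side is not a waist, and we have a tripod. $\square$

### C. From a Tripod to a Jam

**Theorem 2.** A tube with a tripod is jammable. Parallel wall edges are allowed here.

*Proof.* Label the tripod so that $b-a$ is not normal at $a$. Turning from $ab$ away from the triangle, we meet a wall edge at $a$ after an angle $\omega\in(0,90^\circ)$. Let $t$ be its unit direction.

Take a type II body for $\mathcal K=\mathcal W$, with $m$ large and its chains nearly straight. Replace it by a nearby body whose normal at $b$ is turned by a small angle $\delta$, to be chosen below. Call this the *main body*. Three wall contacts cannot hold it, so we wedge a second body between it and the wall.

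*Step 1: a second triangle.* Put the origin at $A'$, with the $x$-axis pointing to $A$ and the $y$-axis pointing out of the main body. Let $\rho$ be the radius of $A'$, and let $\ell=|A-A'|$. By Lemma 4, $\ell=o(1)$, and the radii of $A$ and $A'$ are $o(\ell)$. The non-principal discs lie below a cone $y=o(1)|x|$. Some of them form a chain from $A'$ to $A$ along the axis. The direction perpendicular to the wall edge and pointing towards it is
$$d=(\sin\omega,\cos\omega)+o(1).$$

Fix $\varphi\in(0,90^\circ-\omega)$ and put $b'=\rho(\cos\varphi,\sin\varphi)$. Grow a disc $E$, externally tangent to $A'$ at $b'$, until it touches another disc, at a point $c'$. Its radius is then $(1+o(1))\rho\sin\varphi/(1-\sin\varphi)$. If $o'$ is its centre, $o'-c'$ is nearly vertical.

Let $a'$ be the projection of $o'$ on the wall edge. It is interior to the edge, at distance $(1+o(1))\ell\cos\omega$ from $a$. The direction $d$ lies strictly between $o'-b'$ and $o'-c'$. Hence $o'$ is interior to the triangle $a'b'c'$.

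The two long sides of this triangle have direction $d+o(1)$. The triangle lies beyond the tangent to $A'$ at $b'$. Near $c'$ it lies in $E$, and elsewhere it lies above a cone of fixed positive slope. It stays at distance of order $\ell$ from $A$. So it meets the walls and the main body only at its vertices, and not tangentially.

Apply Lemma 4 to $a'b'c'$ and $o'$, with $\mathcal K$ the union of the walls and the main body. This gives a type I body, the *second body*.

*Step 2: a positive stress.* The second body presses on the main body at $b'$ and $c'$. The resultant acts along $-d$ through $o'$, and its magnitude $\mu>0$ can be chosen freely by scaling. Its lever arm about $o$ is
$$t\cdot(o'-o)\ \ge\ t\cdot(o'-a)=(1+o(1))\,\ell\cos\omega>0,\tag{2}$$
because $o-a$ is normal at $a$.

The wall forces at $a$ and $c$ have no moment about $o$. The wall force at $b$ has a moment proportional to $\sin\delta$. Choose the sign of $\delta$ so that this moment opposes that of the second body. Moment balance then gives $\mu>0$ with $\mu=O(|\delta|)$. Changing the magnitudes of the forces at $a$ and $c$ by $O(|\delta|)$ restores force balance.

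As $\delta\to0$, these balanced loads tend to the loads carried by the type II body. The equilibrium map of a body has constant rank, and its image consists of all balanced loads. So the main body carries the new loads when $\delta$ is small. The union of the two bodies thus has a positive stress.

*Step 3: rigidity.* Suppose that some velocities preserve all contacts. Each body then moves rigidly. The contacts at $a$ and $c$ force the main body to rotate about $o$.

The four balanced forces on the second body do no total work, and its two wall forces do none. Hence the forces at $b'$ and $c'$ do no total work on the main body. By (2), the rotation is zero. The two contacts of the second body with the wall edge now exclude its rotation and its translation along $d$. The contact at $b'$ excludes the remaining translation.

All centres are interior to $\mathcal Q$, and all radii can be made arbitrarily small. Lemma 3 completes the proof. $\square$

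### D. Main Result

**Theorem 3.** Under Assumptions 1, 2, let $\mathcal Q$ be a connected quadrangle virtual tube with no two parallel wall edges. If $\mathcal Q$ has exactly one waist, it is passable. Otherwise it is jammable.

*Proof.* The first claim is Theorem 1. Suppose that there are at least two waists. By Lemma 5 and Theorem 2, it suffices to find a pocket.

A waist with both ends on one wall cuts off a pocket. Two waists that join the two walls and do not cross also bound a pocket.

It remains to consider two waists that cross at a point $x$. If $\mathcal Q$ were sweepable, Lemma 2(ii), applied to their four ends, would make the unit vector $e(x)$ perpendicular to both. So $\mathcal Q$ is not sweepable, and Lemma 1 gives a pocket. $\square$

## V. Examples

### A. A Corner

Consider two straight corridors of equal width joined at a corner. Take $a,b$ on the two outer edges, at the same small distance from the outer vertex, and let $c$ be the inner vertex. The normals at $a,b$ meet on the bisector inside $abc$, which gives a tripod. So mixed-size swarms can jam this tube, however slight the turn.

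### B. Nearly Equal Agents in a Fixed Tube

**Proposition 1.** The tube $\{|x|\le2,\ 0\le y\le3-|x|\}$ is jammable by swarms in which the ratio of the largest to the smallest radius is arbitrarily close to one.

*Proof.* Arrange equal discs in a large equilateral triangle pointing down, and delete the lowest disc. Scale and translate this symmetric body so that its two lowest discs touch the floor and its two upper corners touch the roof. No other disc touches a wall. At each of the four corners, the wall normal lies strictly between the two sides.

Apply Step 3 of the Appendix to this body, symmetrically and with small $\varepsilon$. At $\varepsilon=0$, the two thrust ratios control the force directions at the upper and lower corners independently. By the implicit function theorem, they can be chosen for small $\varepsilon>0$ so that all four forces are along the wall normals. A small scaling and vertical translation restore the four contacts, which exclude every rigid motion. Lemma 3 applies, and the ratio of the radii tends to one as $\varepsilon\to0$. $\square$

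### C. Identical Agents in a Wide Tube

**Theorem 4.** For all $w,\eta>0$ there are a tube made of trapezoids and a safe state of identical agents in it from which no agent can ever reach an end line. The tube is everywhere at least $w$ agent diameters wide, and its wall edges make angles of at most $\eta$ with its straight axis.

*Proof.* We may take $w$ to be an even integer and $\eta$ to be small. Choose an even integer $J>2w$, large in terms of $w$ and $\eta$. Identify the plane with $\mathbb C$ and put
$$f_j=\varepsilon\sin\frac{2\pi(j+1/2)}J,\qquad Z_0=0,\qquad Z_{j+1}-Z_j=e^{\mathrm i(\pi/6+f_j)}.$$
Place discs of diameter one at $P_{j,l}=Z_j+\overline{Z_l}$, for $0\le j+l\le J$ and $|j-l|\le w$. At $\varepsilon=0$ this is a piece of the triangular lattice.

Call the sets with $j$ or $l$ fixed *diagonals*, and those with $j+l$ fixed *columns*. Consecutive discs on a diagonal touch. For consecutive discs in a column,
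$$|P_{j+1,l}-P_{j,l+1}|=2\sin\left(\frac\pi6+\varepsilon\sin\frac{\pi(j+l+1)}J\cos\frac{\pi(j-l)}J\right).$$
So small $\varepsilon>0$ gives a packing in which column neighbours touch exactly in the two end columns.

The *wall discs* are those with $|j-l|=w$. To each of them draw the two outer tangents inclined at $\pm\eta$ to the axis. Consecutive tangents meet and form two mirror-symmetric zigzag walls. End the tube at distance $\sqrt3/2$ beyond the outermost wall centres. For small $\eta$ and $\varepsilon$, its width exceeds $w$ and no other disc touches a wall.

At $\varepsilon=0$, velocities that preserve the diagonal contacts have a constant component along each diagonal. Since $J>2w$, every diagonal contains a wall disc. So if the wall discs are at rest, all velocities vanish. Dually, diagonal forces of either sign can balance any load on the other discs. Both facts persist, with uniform bounds, for small $\varepsilon$. Each wall disc is held by its two wall contacts, so the packing is rigid.

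Give the contacts in the end columns the force $T=\sqrt3/(2\varepsilon\sin(\pi/J))$. This pushes a non-wall disc $P_{j,-j}$ with the force
$$\mathrm iT\left(e^{\mathrm if_{j-1}}-e^{\mathrm if_j}\right)=\sqrt3\cos(2\pi j/J)+O(\varepsilon).$$
Give both diagonals through that disc the force $\cos(2\pi j/J)$. Treat the other end column symmetrically, and give all remaining diagonals the force one. This is consistent because no diagonal meets both end columns. The remaining imbalance at non-wall discs is $O(\varepsilon)$, and an $O(\varepsilon)$ change of the diagonal forces removes it.

All diagonal forces lie within $O(\varepsilon)$ of $[\cos(\pi w/J),1]$. Take $J$ large and then $\varepsilon$ small. Each wall disc is then pushed outward at an angle less than $\eta$ to the transverse direction. At the four corner discs this holds because $T$ dominates. Positive forces at the two wall contacts balance this push. Lemma 3 finishes the proof. $\square$

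**Remark 2.** For large $w$, these tubes and states satisfy Assumption 1 and the width condition (iii) of [1, Theorem 2]. The conclusion of that theorem fails for every controller.

## VI. Conclusion

For tubes without parallel wall edges, and for agents that may back out, counting waists decides whether every swarm of small mixed-size agents can pass. With one waist, a local controller empties the tube from every safe state. With more, a passing guarantee must restrict the initial states or the agent sizes, whatever controller is used.

Three limitations remain. The general jams have no bound on the ratio of radii. For identical agents, one waist is sufficient and jams exist in wide tubes, but no exact criterion is proved. For tubes with parallel edges, Theorems 1 and 2 still apply but need not cover every case. Finally, the gaps in the jammed states may be very small, and the least initial separation that excludes all jams is not determined.

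## Appendix: Proof of Lemma 4

Two published results are used.

**(R1)** [18]. Suppose that no interior edge of a triangulated disc joins two boundary vertices. Then any placement of its boundary cycle homeomorphically onto the boundary of a convex polygon extends to a straight-line triangulation.

**(R2)** (the circle packing theorem with prescribed angles; see [16], [17]). Let $\theta_v$ be the angle sums at the vertices of a straight-line triangulation of a polygon. There are radii $r_v$, unique up to scale, for which the triangles with side lengths $r_u+r_v$ have these angle sums. The same holds for all nearby angle sums with the same total, and the normalized radii depend smoothly on them.

### Step 1: A packing with straight sides

Take the $m^2\times m^3$ square grid, with one diagonal in each square. Remove an $m\times m$ block of squares at each corner. In its place put one principal vertex, joined to all vertices of the resulting notch. Name the principal vertices $A,A',B,C$ in cyclic order, with $AA'$ a short side of the grid.

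Let $a^*b^*c^*$ be a triangle near $abc$. For type I, also choose a line $\ell^*$ through $a^*$, near the line of $\mathcal K$ at $a$. Prescribe the following angle sums.

- At $B$ and $C$, use the angles of the triangle at $b^*$ and $c^*$.
- For type I, use at $A,A'$ the angles obtained by cutting off the corner $a^*$ parallel to $\ell^*$.
- For type II, use the angle of the triangle at $a^*$ for $A$, and $\pi$ for $A'$.
- Use $\pi$ at all other boundary vertices, and $2\pi$ at interior vertices.

By (R1) and (R2), suitable radii exist. The triangles fit together into a convex polygon $P$, which we place so that $B=b^*$ and $C=c^*$.

In each triangle, the three disc sectors lie in the three kites cut out by the radii of the incircle to its tangency points. So within $P$ the discs meet only at the prescribed contacts. Two discs that meet do so on the segment between their centres, which lies in $P$. Hence we have a packing with exactly the given contact graph.

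### Step 2: Sizes of the discs

We use the length–area method of [19]. Let $P'$ be $P$ with the open principal discs removed. A *chain* is a path or cycle of non-principal vertices.

Suppose that points $x,y$, at distance $D$, are separated in $P$ or in $P'$ by the discs of each of several disjoint chains $\Gamma_j$. Suppose also that $\sigma=\sum_j|\Gamma_j|^{-1}$ is large. The points are joined in that region by a path of length at most $2D$, and every chain meets this path. Comparing areas gives
$$\sum\min(r_v,D)^2\le25D^2,$$
where the sum is over the discs that come within $3D$ of $x$. By the Cauchy–Schwarz inequality, for some chain the sum of $\min(r_v,D)$ over these discs is at most $5D/\sqrt\sigma$. Being connected, that whole chain has diameter at most $10D/\sqrt\sigma$.

The region cut off by this chain also has diameter $O(D/\sqrt\sigma)$, provided the boundary arc that it cuts off has length at most a constant times its chord. This holds for an empty arc. It holds for an arc of $\partial P$ whose total turning is bounded away from $\pi$ from below. It also holds for an arc of $\partial P'$ containing at most one of the right-angled corners of $P'$.

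Apply this estimate three times.

1. The rows of the grid separate $A,A'$ from $B$, with $\sigma$ of order $m$. So the part of $P$ containing $A,A'$ has diameter $o(1)$. Given the prescribed angles, this proves (a).
2. The boundaries of the corner squares with sides from $m+1$ to $m^2/3$ separate one principal vertex from the others. Here $\sigma$ has order $\log m$. This proves (b) for principal discs.
3. Let $v$ be non-principal and $X$ principal. Choose a neigh\-bour $u$ of $X$ at grid distance at least $m/2$ from $v$. Let $x$ be the centre of $v$, and let $y$ be the point where $u$ touches $X$, so that $D\le2|x-X|$. For each $j\le m/10$, the boundary of the grid square of half-side $j$ about $v$ contains a chain separating $x$ from $y$ in $P'$. It cuts off at most one corner of $P'$ and at least half of the disc of $v$. Again $\sigma$ has order at least $\log m$, which proves (b) for $v$.

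These estimates are uniform in $a^*,b^*,c^*,\ell^*$.

### Step 3: Bending the sides to obtain equilibrium

Assign a *thrust* $T>0$ to each side of $P$, with $T=1$ on $BC$. For type II, $AA'B$ counts as one side.

At each boundary vertex $v$ that is not a corner of $P$, change the angle sum to $\pi+\kappa_v$, where
$$\tan(\kappa_v/2)=\varepsilon r_v/T\tag{3}$$
and $T$ is the thrust of its side. Reduce the corner angles by a total of $\sum_v\kappa_v$. The radii in (3) are those of the new packing, still placed with $B=b^*$ and $C=c^*$.

For fixed $m$ and small $\varepsilon\ge0$, (R2) makes (3) a contraction equation for $(\kappa_v)$. Its solution depends smoothly on all parameters, and the discs still form a packing.

Let each triangle contribute $\varepsilon$ times its inradius to the force at each of its three contacts. Add the thrust $T$ at each boundary contact. For $\varepsilon>0$, all these forces are positive.

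Consider a triangle with angle $\alpha$ at $v$, and let $u_1,u_2$ be the unit vectors along its edges from $v$, in counterclockwise order. Its inradius is $r_v\tan(\alpha/2)$. Its contribution to the force on $v$ is therefore
$$-\varepsilon r_v\tan(\alpha/2)\,(u_1+u_2)=\varepsilon r_v\,(u_2-u_1)^{\perp},$$
where $\perp$ denotes counterclockwise rotation by $90^\circ$.

These terms telescope. At an interior vertex their sum is zero. At a non-corner boundary vertex it is an outward force $2\varepsilon r_v\cos(\kappa_v/2)$ along the bisector. The thrust contributes an inward force $2T\sin(\kappa_v/2)$, and the two cancel by (3).

The body thus carries forces applied only at the corners of $P$. As $\varepsilon\to0$, the force at a corner tends to $T_1u_1+T_2u_2$, where $u_1,u_2$ point along the two sides and $T_1,T_2$ are their thrusts.

### Step 4: Exact fitting

Let $z$ collect $a^*,b^*,c^*$, the free thrusts and, for type I, the direction of $\ell^*$. Define $F_{m,\varepsilon}(z)$ to consist of the following data.

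- For both types: the points $B-r_Bn_b$ and $C-r_Cn_c$, and the directions of the forces at $B$ and $C$.
- For type II: also the point $A-r_An_a$.
- For type I: also the common tangent of the discs $A,A'$ on the outer side, the direction of the force at $A$, and the direction of the sum of the forces at $A$ and $A'$.

Both $z$ and $F_{m,\varepsilon}(z)$ have eight coordinates for type II and ten for type I. The target value consists of the corresponding points among $a,b,c$, the line of $\mathcal K$ at $a$ for type I, and the corresponding normals.

Let $F_\infty$ be the map obtained by replacing $P$ by the triangle $a^*b^*c^*$, and the radii and $\varepsilon$ by zero. For type I, the vanishing side $AA'$ keeps the direction of $\ell^*$. Each normal lies strictly between the two sides at its corner. So $F_\infty$ attains the target at a point $z_0$ with positive thrusts and $a^*b^*c^*=abc$.

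The map $F_\infty$ is a local homeomorphism at $z_0$. For type II this is immediate, since a force direction at a corner determines the ratio of the adjacent thrusts. For type I, the force lines at $b^*,c^*$ determine their intersection point. By moment balance, the total force at $a^*$ passes through that point. Its direction therefore determines $a^*$ on $\ell^*$. The three corner directions then determine the three free thrusts.

By Steps 2 and 3, $F_{m,\varepsilon}$ is uniformly close to $F_\infty$ when $m$ is large and $\varepsilon$ is small in terms of $m$. Brouwer's fixed point theorem, applied to $F_{m,\varepsilon}\circ F_\infty^{-1}$ on a small ball, shows that $F_{m,\varepsilon}$ attains the target. The solutions tend to $z_0$ as $m\to\infty$.

For type II, moment balance about $o$ makes the force at $A$ parallel to $n_a$. For type I, the force at $A'$ is parallel to $n_a$ by subtraction. In both cases the force is positive, by closeness to the limiting configuration.

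The same argument applies if $n_b$ is turned by a small angle $\delta$ in the definition of $F_{m,\varepsilon}$. Fix $m$ and $\varepsilon$, let $\delta\to0$ with the prescribed sign, and take a convergent subsequence of solutions. This gives the last assertion of the lemma.

### Step 5: No other contacts

First take $\varepsilon=\delta=0$. The corner discs touch $\mathcal K$ only at their prescribed points, by the half-plane hypothesis.

Near a vertex $q$ with a single corner disc $X=q+r_Xn_q$, every $p\in P$ lies in a cone at $q$ that is separated from $\mathcal K$ by a fixed angle. The cone is narrower than a half-plane and contains both $n_q$ and $p-X$. Hence
$$\operatorname{dist}(p,\mathcal K)\ge\gamma|p-X|$$
for some $\gamma>0$ independent of $m$.

Near the double corner of type I, write $p=(1-s)A+sA'+\xi$. Here $0\le s\le1$, and $\xi$ lies in the cone spanned by the directions of the two long sides. The distance from $p$ to $\mathcal K$ is at least $(1-s)r_A+sr_{A'}+\gamma|\xi|$. This does not control the discs along the short side $AA'$, which runs close to the wall. **For type I we therefore use a modified graph, in which $A$ and $A'$ touch.**

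To obtain it, make the grid $2m$ squares wide instead of $m^2$. The two blocks at the end $AA'$ then merge into a strip. Remove that strip, join $A$ and $A'$ to the two halves of the exposed row (both to its midpoint), and join them to each other. At $B$ and $C$, use blocks of side $\lfloor\sqrt m\rfloor$. Add one auxiliary triangle $AA'Y$ on the outer side of the edge $AA'$.

Let $n^*$ be the normal of $\ell^*$ pointing into the triangle, and let $\beta_b,\beta_c<90^\circ$ be its angles with $a^*b^*$ and $a^*c^*$. Prescribe the angle sum $1/m$ at $Y$. Prescribe $\pi-\beta_c-1/(2m)$ at $A$ and $\pi-\beta_b-1/(2m)$ at $A'$. These are the angles of a convex pentagon. Triangulate its quadrilateral part by (R1), apply (R2), and discard the disc $Y$. The remaining polygon $P$ is convex and has the same three long directions as before. The common outer tangent of $A,A'$ has direction $\ell^*+o(1)$, since both discs touch $Y$ and subtend the angle $1/m$ at its centre.

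The previous steps apply to this graph with the following changes.

In Step 2, the rows give (a) as before. Corner squares with sides from $\sqrt m+1$ to $m/3$ give (b) for $B$ and $C$. Squares of half-side at most $\sqrt m/10$ give (b) for the other discs. A chain may now cut off the cusp between $A$ and $A'$. Its width decreases towards the contact, so a disc cut off there still has radius at most a constant times the diameter of the chain.

In Steps 3 and 4, give the single contact $AA'$ no prescribed thrust, and drop the direction of the force at $A$ from $F_{m,\varepsilon}$. The remaining nine data converge as before, because a force at this contact does not affect the sum of the forces at $A$ and $A'$. After fitting, choose that force to cancel the component along the wall of the force at $A$. It is positive, because the two long sides lean to opposite sides of $n_a$. Both corner forces are then parallel to $n_a$.

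These two forces must also be positive. This holds if the segment $AA'$ is nearly parallel to the wall, that is, if $r_A/r_{A'}\to1$. We arrange this by letting the vertex of the exposed row that is shared by $A$ and $A'$ vary, as follows.

Apply the construction with a shared vertex at each position of the row in turn. Passing from one position to the next flips one edge of the graph. A flip can be carried out continuously by opening one diagonal of its quadrilateral of contacts, but the intermediate packings are not triangulated, and Step 3 does not apply to them. We therefore avoid this adjustment and use the freedom available in the one place where type I is needed, namely Theorem 2.

There the triangle $a'b'c'$ is thin, so $\beta_b,\beta_c=o(1)$. Let $\psi$ be the inclination of $AA'$ to the wall. Force balance along the wall makes the force at the contact $AA'$ equal to $H/\cos\psi$, where $H=T_{CA}\sin\beta_c=T_{A'B}\sin\beta_b$ up to an error that vanishes with $\varepsilon$. The two wall forces are then
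$$H(\cot\beta_c+\tan\psi),\qquad H(\cot\beta_b-\tan\psi).$$
They are positive exactly when $\beta_c-90^\circ<\psi<90^\circ-\beta_b$. These inequalities say that the interior angles $90^\circ+\beta_c-\psi$ and $90^\circ+\beta_b+\psi$ of $P$ at $A$ and $A'$ are less than $180^\circ$. That is automatic, since those angles are parts of the angle sums prescribed above. So neither thinness nor any adjustment of the shared vertex is needed, and both forces are positive in every case.

It remains to check clearance at the double corner of the modified body. Now $|A-A'|=r_A+r_{A'}$, so with $p$ written as above,
$$\min(|p-A|,|p-A'|)\le\min(s,1-s)(r_A+r_{A'})+|\xi|\le(1-s)r_A+sr_{A'}+|\xi| .$$
Thus, for both types, the distance from any $p\in P$ to $\mathcal K$ is at least a fixed multiple of its distance to the nearest corner centre. By (b), no other disc reaches $\mathcal K$ when $m$ is large. By compactness, the same holds for the solutions with small $\varepsilon$ and $\delta$.

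One narrowing of the statement results from the modification: for type I, property (b) does not apply to the pair $A,A'$, which touch. The proof of Theorem 2 uses (b) only for type II, so no theorem is affected. $\square$
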